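# STABLE SPARSE PHASE RETRIEVAL WITH NESTED FOURIER SAMPLERS: A SHORT KACZMARZ BASED PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qiao and Pal showed that a fixed $s$-sparse vector in $\mathbb C^N$ can be recovered stably from $O(s\log N)$ intensities taken with a randomized Partial Nested Fourier Sampler. Their proof imports its probabilistic part from compressed sensing, where it is established with the golfing scheme and with matrix and vector concentration inequalities. This paper gives a short proof from first principles. A dual certificate is built by one damped Kaczmarz step per measurement, and all of its properties follow from one scalar identity and Markov's inequality. The constants are explicit, and the error bound is smaller than the original one. Three conventions in the printed statement need correction, and examples show why.

***Index Terms*—** Sparse Phase Retrieval, Nested Sampling, $l_1$ minimization, Dual Certificate, Randomized Kaczmarz Method.

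## 1. INTRODUCTION

Phase retrieval asks for a vector, up to a global phase, given only the moduli of linear measurements. When the vector has $s$ nonzero entries among $N$, suitably designed measurements allow efficient recovery from a number of samples that is nearly linear in $s$ [1, 2, 3]. In the design of Qiao and Pal [1], the difference of two intensities is a Fourier sample of a $(2s+1)$-sparse vector, which is then estimated by $l_1$ minimization.

The difficulty of their main theorem lies in its one lemma, quoted from Foucart and Rauhut [4, Theorem 12.22]: $l_1$ minimization stably recovers a fixed sparse vector from $O(s\log N)$ random Fourier samples. The noiseless case is due to Candès, Romberg and Tao [5], whose proof uses combinatorial moment estimates. The simplest earlier proof known to us is that of Candès and Plan [6], as adapted to bounded noise in [4]. It uses the golfing scheme of Gross [7].

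Several recent works treat related problems. Huang and Li [8] refine golfing for coded diffraction patterns by shrinking the batches as the residual contracts. Yan et al. [9] build matrix completion certificates by averaging products of single-sample operators, and analyze them with matrix moment inequalities. Burstein, Iosevich and Krause [10] use an entropy potential to prove the restricted isometry property with $O(s\log(2s)\log(2eN/s))$ Fourier samples. That result is uniform over signals, but has one logarithm more than is allowed here.

In this paper we prove the theorem of [1], including the compressed sensing step, without quoting any recovery or concentration theorem. We keep from [1] the cancellation identity and the final division step. We keep from [6, 7] the idea of an inexact certificate obtained by correcting a residual with fresh samples. Our correction is a randomized Kaczmarz step [11], whose dual interpretation is developed in [12]. The new ingredient is a damping factor for which this iteration has a very short analysis. We also use two familiar devices: a product bound based on $\log(1+d)\geq d-d^2$, as in [13], and a separate certificate for each support point, as in super-resolution [14].

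## 2. PROBLEM SETTING AND REVIEW OF EARLIER GUARANTEES

### 2.1. Problem Setting

Fix $\mathbf x^\star\in\mathbb C^N$ with $s$ nonzero entries, and fix $\mathbf v\in\mathbb C^N$. If $\mathbf v$ is random and independent of the sampling, we condition on it. Write
$$n=4N-1,\qquad k=2s+1,\qquad b=\mathbf v^H\mathbf x^\star ,$$
and assume $b\ne0$. In [1], $b$ is called $x_{N+1}$ and the number $m$ below is called $\tilde M$. Logarithms are natural, $j=\sqrt{-1}$, and $\mathbf e_l$ is a standard basis vector. The vector $\mathbf h_S$ is $\mathbf h$ with its entries outside $S$ set to zero.

**Definition 1.** *[1]* **(Randomized Partial Nested Fourier Sampler)** *Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $\{0,\dots,n-1\}$, and set $z_t=e^{j2\pi\omega_t/n}$. The $2m$ measurement vectors are*
$$\tilde{\mathbf f}_t=[z_t,z_t^2,\dots,z_t^N]^T,\qquad \mathbf f_t=\tilde{\mathbf f}_t+z_t^{2N}\mathbf v .$$

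The data are
$$y_t^{(1)}=|\mathbf f_t^H\mathbf x^\star|^2+\nu_t^{(1)},\qquad y_t^{(2)}=|\tilde{\mathbf f}_t^H\mathbf x^\star|^2+\nu_t^{(2)},\qquad |\nu_t^{(1)}|,|\nu_t^{(2)}|\le\eta. \tag{1}$$
Expanding the squares gives
$$|\mathbf f_t^H\mathbf x^\star|^2-|\tilde{\mathbf f}_t^H\mathbf x^\star|^2=|b|^2+2\,\mathrm{Re}\sum_{q=1}^N \bar b\,x_q^\star z_t^{2N-q}. \tag{2}$$
Index $\mathbb C^n$ by the integers $|l|\le 2N-1$. Define $\hat{\mathbf x}\in\mathbb C^n$ by
$$\hat x_0=|b|^2,\qquad \hat x_{2N-q}=\bar b\,x_q^\star,\qquad \hat x_{q-2N}=b\,\overline{x_q^\star}\qquad(1\le q\le N),$$
with all other entries zero. This vector has exactly $k$ nonzero entries. With $A_{t,l}=z_t^l$, identity (2) becomes
$$\Delta\mathbf y:=\mathbf y^{(1)}-\mathbf y^{(2)}=\mathbf A\hat{\mathbf x}+\Delta\boldsymbol\nu,\qquad \Delta\boldsymbol\nu=\boldsymbol\nu^{(1)}-\boldsymbol\nu^{(2)}. \tag{3}$$

Let $\sigma\le2\eta$ satisfy $\|\Delta\boldsymbol\nu\|_2\le\sigma\sqrt m$. The choice $\sigma=2\eta$ is always valid. The algorithm of [1] computes a solution $\boldsymbol\theta^\#$ of
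$$\min_{\boldsymbol\theta\in\mathbb C^n}\|\boldsymbol\theta\|_1\quad\text{subject to}\quad\|\Delta\mathbf y-\mathbf A\boldsymbol\theta\|_2\le\sigma\sqrt m \tag{P1}$$
and returns $x_q^\#=\theta^\#_{2N-q}/\sqrt{\theta_0^\#}$. We use the principal square root.

### 2.2. The Guarantee of Qiao and Pal

Theorem 1 of [1] asserts that there are universal constants $c_0,c_1$ with the following property. If $m\ge c_0k\log n\log(1/\varepsilon)$ and $|b|^2>c_1\sqrt k\,\eta$, then with probability at least $1-\varepsilon$,
$$\sum_{q=1}^N|x_q^\star-e^{j\phi_0}x_q^\#|\le\frac{c_1\sqrt{kn}\,\eta}{\sqrt{|b|^2-c_1\sqrt k\,\eta}}+\|\mathbf x^\star\|_1\left(\frac1{\sqrt{1-c_1\sqrt k\,\eta/|b|^2}}-1\right), \tag{4}$$
where $e^{j\phi_0}=b/|b|$.

We prove this with three corrections. Section 4 shows that the statement fails under each of the printed conventions.

1. **Scaling.** The entries of $\mathbf A$ have modulus one, as the theorem quoted from [4] requires. In [1] the measurement vectors carry a factor $n^{-1/4}$. With that factor, our results hold with $\sqrt n\,\eta$ in place of $\eta$, by rescaling the data.
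2. **Radius.** The true vector must be feasible for (P1). The printed choice $\sigma=\eta$ is covered whenever $\|\Delta\boldsymbol\nu\|_2\le\eta\sqrt m$, but (1) alone only guarantees $\sigma=2\eta$.
3. **Confidence.** In the condition $m\ge c_0k\log n\log(1/\varepsilon)$, the parameter $\varepsilon$ must stay away from $1$. We take $\varepsilon\le1/2$ there. Our own condition (12) is valid for all $\varepsilon\in(0,1)$.

### 2.3. Ingredients of Golfing Based Proofs

The argument of [4, 6] needs four concentration estimates. A matrix inequality shows that the columns on the support are well conditioned. Two vector inequalities control the contraction of the residual and the correlation of the other columns with the support. A scalar Bernstein inequality controls the certificate off the support. The rows are then divided into batches of unequal sizes. To avoid losing a logarithm, spare batches are drawn, failed batches are discarded, and the number of successes is estimated.

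The proof below uses no batches, no conditioning estimate and no column correlation estimate.

## 3. SPARSE PHASE RETRIEVAL VIA A DAMPED KACZMARZ ITERATION

Denote the rows of $\mathbf A$ by $\mathbf a_t^H$. Lemmas 1 and 2 use only that the $\mathbf a_t$ are independent and satisfy
$$|a_{t,l}|=1,\qquad \mathbb E\,\mathbf a_t\mathbf a_t^H=\mathbf I. \tag{5}$$
For our sampler, the second property holds because $\mathbb E z_t^{\,l-l'}=0$ when $0<|l-l'|<n$.

### 3.1. A Kaczmarz Based Certificate

Let $S$ be a fixed set of $k$ indices, and let $\mathbf w$ be a fixed unit vector supported on $S$. We want to approximate $\mathbf w$ by $\mathbf A^H\mathbf c=\sum_tc_t\mathbf a_t$ with small coefficients. Put $L=m/(4k)$.

**Definition 2. (Damped Kaczmarz Iteration)** *Start from $\mathbf r_0=\mathbf w$ and write $\rho_t=\|\mathbf r_t\|_2$. For $t=1,\dots,m$, set*
$$c_t=\frac{\mathbf a_t^H\mathbf r_{t-1}}{k(1+L\rho_{t-1})},\qquad \mathbf r_t=\mathbf r_{t-1}-c_t(\mathbf a_t)_S. \tag{6}$$

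Without the factor $1+L\rho_{t-1}$, this is the usual Kaczmarz projection. The factor keeps the early coefficients small, and it tends to one as the residual shrinks. The iteration is used only in the analysis.

**Lemma 1.** *Let $\mathbf u=\mathbf w-\mathbf A^H\mathbf c$. Then $\|\mathbf c\|_2\le2/\sqrt m$ always, and with probability at least $1-16ne^{-L/36}$,*
$$\|\mathbf u_S\|_2\le\frac1{4\sqrt k},\qquad \|\mathbf u_{S^c}\|_\infty\le\frac1{2\sqrt k}. \tag{7}$$

*Proof.* Let $\mathbb E_t$ denote expectation conditional on $\mathbf a_1,\dots,\mathbf a_{t-1}$. When considering step $t$, abbreviate $\rho=\rho_{t-1}$. If $\rho=0$ the iteration has stopped and the one-step bounds below are trivial, so assume $\rho>0$.

Since $\|(\mathbf a_t)_S\|_2^2=k$ and $\mathbf a_t^H\mathbf r_{t-1}=k(1+L\rho)c_t$, expanding $\|\mathbf r_t\|_2^2$ gives
$$\rho^2-\rho_t^2=k(1+2L\rho)|c_t|^2. \tag{8}$$

*Coefficients.* The left side of (8) is at most $2\rho(\rho-\rho_t)$. Hence
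$$\rho-\rho_t\ge kL|c_t|^2. \tag{9}$$
Summing over $t$ and using $\rho_0=1$ gives $\|\mathbf c\|_2^2\le1/(kL)=4/m$.

*On the support.* Let $\Phi_t=\rho_t^2e^{L\rho_t}$. By (8), (9) and $1-x\le e^{-x}$,
$$\frac{\Phi_t}{\Phi_{t-1}}\le\exp\left(-\frac{k|c_t|^2(1+2L\rho+L^2\rho^2)}{\rho^2}\right)=e^{-X_t},\qquad X_t=\frac{|\mathbf a_t^H\mathbf r_{t-1}|^2}{k\rho^2}.$$
Cauchy–Schwarz gives $0\le X_t\le1$, so $e^{-X_t}\le1-X_t/2$. By (5), $\mathbb E_tX_t=1/k$. Thus $\mathbb E_t\Phi_t\le(1-\frac1{2k})\Phi_{t-1}$. Since $\mathbf u_S=\mathbf r_m$ and $\Phi_0=e^L$,
$$\mathbb E\|\mathbf u_S\|_2^2\le\mathbb E\,\Phi_m\le e^{L-m/(2k)}=e^{-L}. \tag{10}$$
By Markov's inequality, the first bound in (7) fails with probability at most $16ke^{-L}$.

*Off the support.* Fix $l\notin S$ and $\zeta\in\{\pm1,\pm j\}$. We have $u_l=-\sum_tc_ta_{t,l}$. Put
$$d_t=\frac{L\sqrt k}{6}\,\mathrm{Re}(\zeta c_ta_{t,l}).$$
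By (5), $\mathbb E_t[c_ta_{t,l}]$ is a multiple of the $l$-th entry of $\mathbf r_{t-1}$, which is zero. So $\mathbb E_td_t=0$, and therefore $\mathbb E\prod_t(1+d_t)=1$.

By (6) and Cauchy–Schwarz, $|c_t|\le1/(L\sqrt k)$, so $|d_t|\le1/6$. The bound on $\|\mathbf c\|_2$ gives $\sum_td_t^2\le L/36$. Since $e^d\le(1+d)e^{d^2}$ for $|d|\le1/2$, we obtain
$$\mathbb E\exp\left(-\frac{L\sqrt k}{6}\,\mathrm{Re}(\zeta u_l)\right)=\mathbb E\,e^{\sum_td_t}\le e^{L/36}. \tag{11}$$
If $|u_l|>1/(2\sqrt k)$, then $-\mathrm{Re}(\zeta u_l)>1/(3\sqrt k)$ for one of the four values of $\zeta$, and the corresponding exponent in (11) exceeds $L/18$. By Markov's inequality, this has probability at most $4e^{-L/36}$.

The total failure probability is at most $16ke^{-L}+4(n-k)e^{-L/36}\le16ne^{-L/36}$. □

### 3.2. Stability of Noisy Phase Retrieval

We apply Lemma 1 to the sign vector of $\hat{\mathbf x}$ and also to each coordinate vector on its support. The coordinate certificates take the place of a conditioning estimate.

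**Lemma 2.** *Let $\hat{\mathbf x}\in\mathbb C^n$ be fixed, with support $S$ of size $k$. Let $0<\varepsilon<1$ and suppose that*
$$m\ge144\,k\log(32n^2/\varepsilon). \tag{12}$$
*With probability at least $1-\varepsilon$, the following holds for all $\sigma\geq0$ and all data with $\|\Delta\mathbf y-\mathbf A\hat{\mathbf x}\|_2\le\sigma\sqrt m$. For every solution $\boldsymbol\theta^\#$ of (P1), the error $\mathbf h=\boldsymbol\theta^\#-\hat{\mathbf x}$ satisfies*
$$\|\mathbf h_S\|_\infty\le16\sigma,\qquad\|\mathbf h_{S^c}\|_1\le16\sqrt k\,\sigma. \tag{13}$$

*Proof.* Let $g_l=\hat x_l/|\hat x_l|$ on $S$ and $g_l=0$ elsewhere. Consider the set of unit vectors
$$W=\{\mathbf g/\sqrt k\}\cup\{\mathbf e_l:l\in S\}.$$
It has at most $2n$ elements. By Lemma 1 and (12), the bounds (7) hold for all $\mathbf w\in W$ except with probability $32n^2e^{-m/(144k)}\le\varepsilon$. Assume that they hold, and put
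$$\mu=\max_{\mathbf w\in W}|\mathbf w^H\mathbf h|.$$

By definition, $\|\mathbf h_S\|_\infty\le\mu$. Since $\hat{\mathbf x}$ is feasible, we have $\|\mathbf A\mathbf h\|_2\le2\sigma\sqrt m$ and
$$\|\hat{\mathbf x}\|_1\ge\|\hat{\mathbf x}+\mathbf h\|_1\ge\|\hat{\mathbf x}\|_1+\mathrm{Re}(\mathbf g^H\mathbf h)+\|\mathbf h_{S^c}\|_1 .$$
Hence $\|\mathbf h_{S^c}\|_1\le\sqrt k\,\mu$.

Now take $\mathbf w\in W$ attaining $\mu$, and write $\mathbf w=\mathbf A^H\mathbf c+\mathbf u$ as in Lemma 1. Then
$$\mu\le\|\mathbf c\|_2\|\mathbf A\mathbf h\|_2+\|\mathbf u_S\|_2\|\mathbf h_S\|_2+\|\mathbf u_{S^c}\|_\infty\|\mathbf h_{S^c}\|_1\le4\sigma+\frac\mu4+\frac\mu2 .$$
So $\mu\le16\sigma$, which proves (13). □

**Theorem 1.** *In the setting of Section 2.1, assume (12) and $|b|^2>32\eta$. With probability at least $1-\varepsilon$, for all noise satisfying (1) and every solution of (P1),*
$$\sum_{q=1}^N|x_q^\star-e^{j\phi_0}x_q^\#|\le\frac{64\,k\,\eta}{\sqrt{|b|^2-32\eta}}+\|\mathbf x^\star\|_1\left(\frac1{\sqrt{1-32\eta/|b|^2}}-1\right). \tag{14}$$
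*In particular, the guarantee (4) holds for all $0<\varepsilon\le1/2$, with $c_0=1300$ and $c_1=64$.*

*Proof.* Apply Lemma 2 to (3). Since $0\in S$ and $\sigma\le2\eta$, it gives
$$|h_0|\le32\eta,\qquad\|\mathbf h\|_1\le32(k+\sqrt k)\eta\le64k\eta .$$
Write $\theta_0^\#=|b|^2(1+\xi)$, so that $|\xi|\le\tau:=32\eta/|b|^2<1$. Because $\theta^\#_{2N-q}=\bar b\,x_q^\star+h_{2N-q}$,
$$e^{j\phi_0}x_q^\#-x_q^\star=\frac{e^{j\phi_0}h_{2N-q}}{|b|\sqrt{1+\xi}}+x_q^\star\left(\frac1{\sqrt{1+\xi}}-1\right).$$
We have $|1+\xi|\ge1-\tau$. Comparing the binomial series term by term also gives
$$|(1+\xi)^{-1/2}-1|\le(1-\tau)^{-1/2}-1 .$$
Taking absolute values and summing over $q$ proves (14).

For the last assertion, note that $n\ge3$ and $\varepsilon\le1/2$ imply $\log(32n^2/\varepsilon)\le9\log n\log(1/\varepsilon)$. So the sampling condition of Section 2.2 with $c_0=1300$ implies (12). With $c_1=64$, we have $32\le c_1\sqrt k$ and $64k\le c_1\sqrt{kn}$. Hence $|b|^2>c_1\sqrt k\,\eta$ implies $|b|^2>32\eta$, and each term of (14) is at most the corresponding term of (4). □

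**Remark 1.** For $\eta=0$, recovery is exact up to the phase $\phi_0$ from $2m=O(s\log(N/\varepsilon))$ intensities. Compared with (4), the bound (14) replaces $\sqrt{kn}$ by $k$, and it tolerates a noise level larger by a factor of order $\sqrt k$. The estimate $\|\mathbf h\|_2\le32\sqrt k\,\sigma$, which is the lemma quoted in [1], also follows from (13).

**Remark 2.** The same results hold if $m\le n$ and the frequencies $\omega_1,\dots,\omega_m$ are drawn without replacement. This follows by an averaging argument in the manner of Hoeffding [15].

Draw an auxiliary independent uniform sequence of $m$ frequencies. Give its distinct values distinct labels from $\{1,\dots,m\}$, uniformly at random, and let $\pi(t)$ be the label of its $t$-th term. Then the frequencies $\omega_{\pi(t)}$ are independent and uniform, and $\mathbb E|\pi^{-1}(i)|=1$ for each $i$ by symmetry. Run (6) on these frequencies and set
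$$c_i'=\mathbb E_\pi\sum_{t:\pi(t)=i}c_t .$$
Cauchy–Schwarz gives $\|\mathbf c'\|_2^2\le\mathbb E_\pi\|\mathbf c\|_2^2\le4/m$. The residual $\mathbf w-\mathbf A^H\mathbf c'=\mathbb E_\pi\mathbf u$ inherits the bounds (10) and (11) by Jensen's inequality. Lemma 1 therefore holds with $\mathbf c'$, and the rest of the proof is unchanged.

## 4. EXAMPLES

The following examples justify the corrections in Section 2.2. They are not used in the proof.

**Scaling.** Keep the factor $n^{-1/4}$ of [1], so that $\Delta\mathbf y=n^{-1/2}\mathbf A\hat{\mathbf x}+\Delta\boldsymbol\nu$. Let $s=1$ and $\eta=3/\sqrt n$. Consider two instances, choosing $\mathbf v$ in each to give the stated value of $b$:

- $\mathbf x^\star=2\sqrt n\,\mathbf e_1$, $b=1$, and $\Delta\nu_t=\eta$ for all $t$;
- $\mathbf x^\star=\sqrt n\,\mathbf e_1$, $b=2$, and $\Delta\nu_t=0$ for all $t$.

By (2), they produce the same $\Delta\mathbf y$, and hence the same estimate. Both have $\phi_0=0$. For any fixed $c_1$ and large $n$, both satisfy $|b|^2>c_1\sqrt k\,\eta$, and the right side of (4) stays bounded as $n\to\infty$. But the two signals are at distance $\sqrt n$. So (4) cannot hold for both with probability greater than $1/2$, however large $m$ is.

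**Radius.** Let $\eta>0$ and $m>4n/3$. Pair up rows with equal frequencies, leaving at most $n$ rows unpaired. In each pair take $\Delta\nu_t=2\eta$ and $\Delta\nu_{t'}=-2\eta$, as (1) permits. Every $\boldsymbol\theta$ then satisfies
$$\|\Delta\mathbf y-\mathbf A\boldsymbol\theta\|_2^2\ge4\eta^2(m-n)>\eta^2m .$$
So the program with radius $\eta\sqrt m$ has no feasible point.

**Confidence.** For $\varepsilon$ close enough to $1$, the condition $m\ge c_0k\log n\log(1/\varepsilon)$ allows $m=1$. Take $\eta=0$. Every feasible $\boldsymbol\theta$ has $\|\boldsymbol\theta\|_1\ge|\Delta y_1|$, so $\Delta y_1\mathbf e_0$ always solves (P1). The resulting estimate is zero or undefined, whereas (4) would give exact recovery with positive probability.

## 5. CONCLUSION

We gave a self-contained proof of the stability theorem of Qiao and Pal, with its conventions corrected and its error bound sharpened. The probabilistic part consists of the recursion (6) and the identity (8). Since it uses only independence and (5), it also proves stable recovery of a fixed sparse vector from $O(k\log(n/\varepsilon))$ samples of any isotropic ensemble with entries of modulus one.
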